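# Learning transitions beyond the topological phase of deformed toric codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A toric code whose wavefunctions are deformed with strength $\beta$ becomes confined at a critical value $\beta_c$, but its frustration-free Hamiltonian keeps its exact ground-state degeneracy. Pütz *et al.* found that in two dimensions the stored qubit tolerates weak measurement all the way up to $\beta_c$. We determine whether this tolerance extends further, for the loop-gas code on a $D$-dimensional cube of side $L$ with normalized logical states. The answer is the same for every finite $\beta>\beta_c$. For $D=2$ and $3$, Pauli-$Z$ measurements of any fixed strength destroy the qubit. For $D\ge4$ the qubit survives in the confined phase: below a positive, $\beta$-dependent measurement strength, the loss of coherent information is of order exactly $L^{2-D}$. In these dimensions the code also has positive thresholds against random erasure and against weak measurements along arbitrary single-qubit axes. The proofs use Ising correlation inequalities and Ornstein–Zernike asymptotics, and do not require $\beta$ to be large.

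---

A quantum memory survives a measurement when the record reveals nothing about the encoded state. Topological order is the usual reason why an extensive record can be so uninformative. It is therefore natural to expect an error threshold to end where topological order ends.

Deformed toric codes allow a sharp test of this expectation. Using numerics and a replica field theory, Pütz, Garratt, Nishimori, Trebst and Zhu [1] found that the measurement threshold of the two-dimensional code stays finite as $\beta$ rises to $\beta_c$, where the line of learning transitions ends at a tricritical point (see also Ref. [2]). That point was later identified as a higher Nishimori point [3,4], and finite thresholds up to criticality were also found for Hamiltonian deformations [5]. These threshold results stop at the phase boundary. The code itself does not stop there, since its Hamiltonian [6] has degenerate ground states at every $\beta$.

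Here we settle in which dimensions these ground states remain a robust memory for $\beta>\beta_c$. In this regime one logical state is a gas of small loops, and the other contains in addition a single fluctuating string. For $D\le3$ we construct a test that detects the string from arbitrarily weak measurements, so the range of $\beta$ found in Ref. [1] cannot be enlarged. For $D\ge4$ we prove that the loops hide the string, even from an observer who holds a small fixed fraction of the qubits, chosen at random. Thus a local frustration-free Hamiltonian can have a constant error threshold at every point of its confined phase.

The classical mechanism has precedents. Detecting a path in *independent* noise was studied in Refs. [7,8], and was related to directed polymers in Ref. [9]. Our dichotomy parallels that between weak disorder [10] and strong disorder [11] for polymers, which is also known for stretched polymers [12]. Our quadratic test adapts the one in Ref. [11]. In the present problem the string interacts with a hidden, correlated background, whose correlation length is arbitrarily large near $\beta_c$, and the observer may hold quantum information. Approximate codes in gapless ground spaces are known for sublinear numbers of errors [13]. The parent Hamiltonians of the strongly deformed two-dimensional code are analyzed in Refs. [14,15].

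***Deformed toric code and results.***— Write $u=(u_1,u_\perp)\in\mathbb Z^D$ and call $u_1$ the height. Let $V_h=\{h\}\times\{1,\dots,L\}^{D-1}$ and $V=V_1\cup\dots\cup V_{L-1}$. Qubits sit on the set $E$ of lattice edges inside $V$, together with the dangling edges that join $V$ to $V_0$ and $V_L$. A basis state is a subset $\eta\subset E$, with $Z_e=(-1)^{\eta_e}$.

For $\mu\in\{0,1\}$, let $\Omega_\mu$ consist of the subsets that have even degree throughout $V$ and whose number of edges touching $V_0$ has parity $\mu$. The plaquettes, truncated at $V_0$ and $V_L$, generate $\Omega_0$ under addition mod 2. The logical states are

$$|\phi_\mu\rangle=\sum_{\eta\in\Omega_\mu}\sqrt{P_\mu(\eta)}\,|\eta\rangle,\qquad P_\mu(\eta)=\frac{x^{|\eta|}}{\mathcal Z_\mu},\qquad x=e^{-2\beta}.\tag{1}$$

They span the ground space of the Hamiltonian [6]

$$H=\sum_{u\in V}\Big(1-\prod_{e\ni u}Z_e\Big)+\sum_{\square}\Big(e^{-\beta\sum_{e\in\square}Z_e}-\prod_{e\in\square}X_e\Big).$$

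Define $\beta_c$ by $x_c=e^{-2\beta_c}=\tanh K_c$, where $K_c$ is the critical Ising coupling on $\mathbb Z^D$. For $D=2$ this is the model of Ref. [1], with $\beta_c=\ln\sqrt{1+\sqrt2}$.

A $Z$ measurement of strength $\gamma$ on every qubit produces outcomes $s_e=\pm1$ with probability

$$P(\mathbf s|\eta)=\prod_e\tfrac12\big(1+\gamma s_e(-1)^{\eta_e}\big).\tag{2}$$

We maximally entangle the logical qubit with a reference. The coherent information $I_c$ is the entropy of the reference, in bits, averaged over outcomes. For (2) it equals the conditional entropy $H(\mu|\mathbf s)$ of a uniform bit $\mu$. Let $C_{\mathbf s}=\mathbb E[(-1)^\mu|\mathbf s]$. Then

$$\frac{\Phi}{2\ln2}\le1-I_c\le\Phi,\qquad\Phi\equiv\mathbb E\,C_{\mathbf s}^2=\frac12\sum_{\mathbf s}\frac{(P_0(\mathbf s)-P_1(\mathbf s))^2}{P_0(\mathbf s)+P_1(\mathbf s)}.\tag{3}$$

Ref. [1] weights the two sectors by $\mathcal Z_\mu$. This makes no asymptotic difference in the topological phase, but for $\beta>\beta_c$ it disentangles the reference before any measurement is made. Testing the memory there requires the normalized states (1).

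Throughout, $\beta_c<\beta<\infty$ and $L$ is large. Positive constants $c,C$ depend only on $D$ and $\beta$ unless indicated, and may change from line to line.

**Theorem 1.** *Let $D\ge4$. There is $\gamma_0(D,\beta)>0$ such that $Z$ measurements of fixed strength $0<\gamma\le\gamma_0$ give*

$$c_\gamma L^{2-D}\le1-I_c\le CL^{2-D}.$$

**Theorem 2.** *Let $D\ge4$. There is $p_0(D,\beta)>0$ with the following properties.*

*(a) If qubits are erased independently with probability $p\le p_0$, at known locations, some recovery map has average entanglement fidelity at least $1-CL^{2-D}$.*

*(b) If each qubit is measured along an arbitrary axis with strength $\gamma\le p_0$, and the outcomes are kept, then $1-I_c\le CL^{2-D}$.*

**Theorem 3.** *Let $D\in\{2,3\}$. For $Z$ measurements of any fixed strength $\gamma>0$, $I_c\to0$ as $L\to\infty$. For $D=3$, however, $I_c\to1$ if $\gamma^2\le c/\ln L$.*

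For $\gamma$ near 1, minimum-weight matching reads $\mu$ from the record in every dimension [16]. Theorem 1 therefore implies a learning transition *inside* the confined phase.

***A string in a gas of loops.***— Let $|\cdot|$ and $d$ denote the $\ell^1$ norm and distance. Put

$$\alpha=\frac{D-1}{2},\qquad B_n=\sum_{j=1}^nj^{-\alpha}.$$

The sequence $B_n$ is bounded exactly when $D\ge4$.

Let $G$ be the Ising two-point function on $\mathbb Z^D$ at the coupling $K<K_c$ with $\tanh K=x$. Campanino, Ioffe and Velenik [17, Theorems A and B] proved that $G(y)\asymp(1+|y|)^{-\alpha}e^{-\xi(y)}$. Here $\asymp$ means equality up to constant factors, and $\xi$ is a norm whose dual unit ball has an analytic boundary of positive curvature. With $m=\xi(1,0,\dots,0)$, reflection symmetry then gives

$$\xi(y)-m|y_1|\asymp|y_\perp|^2/|y|.\tag{4}$$

Set $g(y)=e^{my_1}G(y)$ and $n_-=\max(-n,0)$. Gaussian summation yields

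$$\begin{aligned}&\sup_zg(n,z)\le C(1+|n|)^{-\alpha}e^{-2mn_-},\qquad\sum_zg(n,z)\le Ce^{-2mn_-},\\&\sum_z|z|^2g(n,z)\le Cn\quad(n\ge1).\end{aligned}\tag{5}$$

Fix $x'\in(x,x_c)$ and call weights $w\in[0,x']^E$ *admissible*. Let $P_w$ be the law on $\Omega_0$ proportional to $w^\eta=\prod_{e\in\eta}w_e$. The next two lemmas are proved in the End Matter.

**Lemma 1.** *There is $\kappa>0$ such that the following holds. Let admissible $w,w'$ agree outside $\Delta\subset E$. Let $f,f'$ be bounded by 1 and depend only on the edges in $A,A'$, respectively. Then*

$$|\mathbb E_wf-\mathbb E_{w'}f|\le C^{|A|}e^{-\kappa d(A,\Delta)},\qquad|\mathrm{Cov}_w(f,f')|\le C^{|A|+|A'|}e^{-\kappa d(A,A')}.\tag{6}$$

A trail is a walk that repeats no edge. Our trails $\Gamma$ carry marks, which define a map $w\mapsto w^\Gamma$. This map multiplies each weight by a factor in $[0,1]$ that depends only on the marked trail. The factor is 0 on $\Gamma$ and 1 on edges not touching $\Gamma$. Let $P^\Gamma$ be the law of $\Gamma\cup\zeta$ with $\zeta\sim P_{x^\Gamma}$.

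**Lemma 2.** *There is a law $Q$ on marked trails from $V_0$ to $V_L$ with two properties.*

*(a) The mixture $\tilde P_1=\mathbb E_QP^\Gamma$ is within $Ce^{-cL}$ of $P_1$ in total variation.*

*(b) For any vertices $u^1,\dots,u^k$, with repetitions allowed,*

$$Q(u^1,\dots,u^k\in\Gamma)\le CL^{1-D}\sum_{\tau\in S_k}\prod_{i<k}g\big(u^{\tau(i+1)}-u^{\tau(i)}\big).\tag{7}$$

Since $\Phi$ is Lipschitz in total variation, we may replace $P_1$ by $\tilde P_1$ at a cost $Ce^{-cL}$.

Choose $0<\gamma_1\le\frac12$ with $x(1+\gamma_1)/(1-\gamma_1)\le x'$, and let $\gamma\le\gamma_1$. Observing $s_e$ multiplies the weight of $e$ by $(1-\gamma s_e)/(1+\gamma s_e)$. After *any* partial record, the posterior under $P_0$ is therefore $P_w$ for an admissible $w$. The posterior under $P^\Gamma$ is the law of $\Gamma\cup\zeta$ with $\zeta\sim P_{w^\Gamma}$, for the same $w$. So Lemma 1 applies uniformly in the record.

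***Hiding the string.***— We prove the upper bound in Theorem 1. Reveal the outcomes one at a time. Let $\bar s_e$ and $\bar s_e+\delta_e^\Gamma$ be the conditional means of the next outcome under $P_0$ and $P^\Gamma$. By Lemma 1,

$$|\delta_e^\Gamma|\le C\gamma\,a_e(\Gamma),\qquad a_e(\Gamma)=e^{-\kappa d(e,\Gamma)}\le1.$$

The conditional probabilities of that outcome satisfy

$$\sum_{s_e}\frac{P^\Gamma(s_e|\cdot)\,P^{\Gamma'}(s_e|\cdot)}{P_0(s_e|\cdot)}=1+\frac{\delta_e^\Gamma\delta_e^{\Gamma'}}{1-\bar s_e^2}\le1+\lambda\,a_e(\Gamma)a_e(\Gamma'),$$

where $\lambda=C\gamma^2$. The last bound does not depend on the record. Sum out the outcomes in reverse order, and then average over independent $\Gamma,\Gamma'\sim Q$. This gives

$$\chi^2\equiv\sum_{\mathbf s}\frac{\tilde P_1(\mathbf s)^2}{P_0(\mathbf s)}-1\le\sum_{\emptyset\ne A\subset E}\lambda^{|A|}\,\bar a(A)^2,\qquad\bar a(A)=\mathbb E_Q\prod_{e\in A}a_e.\tag{8}$$

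Locate each edge at its lexicographically smaller endpoint $y(e)$, and give it the height of that endpoint. Then $a_e\le C\sum_{u\in\Gamma}e^{-\kappa|u-y(e)|}$. Define $\hat g(y)=\sum_zg(y+z)e^{-\kappa|z|/4}$, so that $g(y+z'-z)\le\hat g(y)e^{\kappa(|z|+|z'|)/4}$. Applying (7) and summing over the displacements $z$ gives

$$\bar a(\{e_1,\dots,e_n\})\le C^nL^{1-D}\sum_{\tau\in S_n}\prod_{i<n}\hat g\big(y(e_{\tau(i+1)})-y(e_{\tau(i)})\big).\tag{9}$$

The function $\hat g$ obeys the first two bounds in (5), with $2m$ replaced by $\theta=\min(2m,\kappa/8)$.

The sum over orderings costs only an exponential factor, because descents are penalized. For a sequence of heights, let $b=\sum_i(h_{i+1}-h_i)_-$ be its total descent. For a set $\mathcal H$ of $k\le n$ heights we claim

$$\sum_{(h_1,\dots,h_n)\in\mathcal H^n}e^{-\theta b/2}\le C^n.\tag{10}$$

Indeed, let $r_i$ be the rank of $h_i$ in $\mathcal H$. Then $\sum_i|r_{i+1}-r_i|\le k+2b$, so the summand is at most $e^{\theta k/4}\prod_ie^{-\theta|r_{i+1}-r_i|/4}$. Summing over the ranks proves (10).

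We group the sets $A$ in (8) by their set of heights $\mathcal H=\{h^1<\dots<h^k\}$. One factor $\bar a(A)$ is bounded uniformly, and the other is summed. The uniform bound is

$$\bar a(A)\le C^kL^{1-D}\prod_{i<k}(h^{i+1}-h^i)^{-\alpha}.\tag{11}$$

To prove it, discard all but one edge at each height, which can only increase $\bar a$, and apply (9). Fix an ordering, and consider the gaps between consecutive heights in $\mathcal H$.

- The gaps that are crossed downward at some step have total length at most $b$. So $e^{-\theta b/2}$ is at most $C^k$ times the product of their factors in (11).
- Any other gap is crossed exactly once, upward. No step crosses two such gaps, because the heights between them could then never be visited. The crossing step supplies that gap's factor, by the first bound in (5).

The remaining factor $e^{-\theta b/2}$ is summed over orderings using (10). This proves (11).

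For the second factor, summing (9) over sets and orderings amounts to summing over sequences of edges. The transverse position of the first edge cancels $L^{1-D}$. The other transverse positions are summed with (5), and the heights with (10). For small $\lambda$,

$$\sum_{A\text{ with heights }\mathcal H}\lambda^{|A|}\,\bar a(A)\le\sum_{n\ge k}(C\lambda)^n\le2(C\lambda)^k.\tag{12}$$

We insert (11) and (12) into (8) and sum over $h^1$ and the gaps:

$$\chi^2\le2L^{2-D}\sum_{k\ge1}(C\lambda)^kB_L^{k-1}\le C\gamma^2L^{2-D}\qquad\text{if }\gamma^2B_L\le c.\tag{13}$$

By (3), $1-I_c\le\Phi\le\chi^2/2+Ce^{-cL}$. For $D\ge4$ this is the upper bound in Theorem 1, with some $\gamma_0\le\gamma_1$. For $D=3$ we have $B_L\asymp\ln L$, which gives the last statement of Theorem 3.

***Erasure and arbitrary measurement axes.***— Exact observations take the posterior outside the admissible family. We handle them by trading rare exact observations for frequent weak ones, in the manner of Aizenman and Grimmett [18].

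Let $D\ge4$. Give each edge an independent, known strength $\omega_e$, equal to $1$, $\gamma_0$ or $0$ with probabilities $p$, $p'$ and $1-p-p'$. The function $\Phi(\omega)$ increases with each strength, since weaker outcomes can be simulated from stronger ones. Let $\bar\Phi(p,p')$ be its average. Write $\omega^{A,t}$ for $\omega$ with all strengths in $A$ set to $t$. Call two edges adjacent if they share a plaquette.

Suppose that $|A|<L$ and that no edge outside $A$ adjacent to $A$ has strength 1. We claim

$$\Phi(\omega^{A,1})-\Phi(\omega^{A,0})\le C^{|A|}\big[\Phi(\omega^{A,\gamma_0})-\Phi(\omega^{A,0})\big].\tag{14}$$

Condition on the outcomes outside $A$. Let $\nu(\zeta)$ be the posterior probability that $\eta\cap A=\zeta$, and let $v(\zeta)$ be the covariance of this event with $(-1)^\mu$. Exact observation of $A$ raises the mean of $C_{\mathbf s}^2$ by $\sum v^2/\nu$, summed over the support of $\nu$. Weak observation raises it by

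$$\sum\frac{(Tv)^2}{T\nu}\ge\|Tv\|_2^2\ge\gamma_0^{2|A|}\|v\|_2^2.$$

Here $T$ is the channel (2) on $A$, a tensor power of a symmetric matrix with eigenvalues $1$ and $\gamma_0$.

It remains to show that $\nu\ge C^{-|A|}$ on its support. Some vertical line from $V_0$ to $V_L$ avoids $A$. Hence two patterns in the support differ by the restriction of an element of $\Omega_0$, and so by the restriction of a sum of plaquettes that meet $A$. Adding these plaquettes preserves $\mu$ and every exactly observed edge outside $A$. It changes posterior weights by a factor of at most $C^{|A|}$. Since $\max\nu\ge2^{-|A|}$, this proves (14).

Put $\mathcal D_e=\mathbb E[\Phi(\omega^{e,\gamma_0})-\Phi(\omega^{e,0})]$. Then

$$\partial_{p'}\bar\Phi=\sum_e\mathcal D_e,\qquad\partial_p\bar\Phi=\sum_e\mathbb E\big[\Phi(\omega^{e,1})-\Phi(\omega^{e,0})\big].$$

In the last sum, let $A$ be the cluster of $e$ among the edges of strength 1 in $\omega^{e,1}$. The difference is at most the left side of (14). The event that the cluster equals $A$ requires strength 1 on $A\setminus\{e\}$. That requirement has probability $p^{|A|-1}$ and is independent of the strengths outside $A$.

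Suppose that $p'$ and $1-p-p'$ are at least $\frac14$. Telescope the bracket in (14) edge by edge. Each intermediate pattern of strengths on $A$ has probability at least $4^{-|A|}$, so the mean of the bracket is at most $4^{|A|}\sum_{f\in A}\mathcal D_f$. At most $C^n$ connected sets of size $n$ contain a given edge. For small $p$, therefore,

$$\partial_p\bar\Phi\le\sum_f\mathcal D_f\sum_{n\ge1}nC^np^{n-1}+Ce^{-cL}\le M_0\,\partial_{p'}\bar\Phi+Ce^{-cL}.$$

The exponential term accounts for clusters with $|A|\ge L$, and $M_0\ge1$ is independent of $L$. Integrating along the line $p'=\frac12-M_0p$ gives, for $p$ below some $p_0>0$,

$$\bar\Phi(p,0)\le\bar\Phi(p,\tfrac12-M_0p)\le\bar\Phi(0,\tfrac12)+Ce^{-cL}\le CL^{2-D}.\tag{15}$$

Now let $A$ be the erased set, and let $\Phi_A$ be the value of $\Phi$ when $\eta\cap A$ is observed exactly. For small $p$, with probability at least $1-Ce^{-cL}$ the set $A$ contains no path from $V_0$ to $V_L$. In that case the unerased qubits determine $\mu$. The reference and $A$ are then in the state $\frac12\sum_\mu|\mu\rangle\langle\mu|\otimes\rho_\mu$, where

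$$\rho_\mu=\sum_\zeta P_\mu(\eta\cap A=\zeta)\,|\psi_\zeta\rangle\langle\psi_\zeta|.$$

Here $|\psi_\zeta\rangle\propto\sum_{\zeta'}x^{|\zeta'|/2}|\zeta'\rangle$, summed over the $\zeta'\subset A$ with the same degree parities on $V$ as $\zeta$. These vectors do not depend on $\mu$. Monotonicity of the root fidelity and $\sqrt{ab}\ge2ab/(a+b)$ give $F(\rho_0,\rho_1)\ge1-\Phi_A$.

By Uhlmann's theorem, some unitary $U$ on the unerased qubits has $\langle\phi_0|U|\phi_1\rangle=F$. The decoder copies $\mu$ coherently to an output qubit and applies $U$ if $\mu=1$. Its entanglement fidelity is $(1+F)/2$, so (15) proves Theorem 2(a).

For part (b), take $p=\gamma$. The joint state of the record and the reference is reproduced by measuring the qubits of $A$ projectively along their axes and tossing fair coins elsewhere. By data processing,

$$1-I_c=I(\mathrm{ref}:\mathbf s)\le\mathbb E\,I(\mathrm{ref}:\text{qubits of }A)\le\mathbb E\,\Phi_A+Ce^{-cL},$$

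and (15) applies again.

***Detecting the string.***— It remains to prove the lower bound in Theorem 1 and the first statement of Theorem 3. By monotonicity we may assume $\gamma\le\gamma_1$. The string displaces nearby loops, so its contribution to the local edge density has no obvious sign. We look for long connected pieces instead.

Fix a large integer $r$. For $1\le j\le J=\lfloor L/3r\rfloor-1$, slab $j$ consists of the edges whose endpoints have heights within $r$ of $3rj$. Let $\mathcal F_j$ be the record of the earlier slabs.

For $z=(j,y)$, let $f_z$ be the indicator that $\eta$ connects the vertex $\hat z=(3rj,y)$ to a vertex at sup-distance $r$. Expand $f_z$ multilinearly in the variables $(-1)^{\eta_e}$, and replace each of them by $s_e/\gamma$. The result $\hat f_z(\mathbf s)$ satisfies $\mathbb E[\hat f_z|\eta]=f_z$. The observer computes

$$Y_z=\hat f_z-\mathbb E_0[f_z|\mathcal F_j].$$

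Under $P^\Gamma$ write $Y_z=M_z+\delta_z$, where $\delta_z=\mathbb E^\Gamma[f_z|\mathcal F_j]-\mathbb E_0[f_z|\mathcal F_j]$. Given $\mathcal F_j$, the variables $M_{(j,y)}$ are centered, and by Lemma 1 their covariances are summable in $y$. For $\mathcal F_j$-measurable coefficients $c_{(j,y)}$ it follows that

$$\mathbb E^\Gamma\Big(\sum_zc_zM_z\Big)^2\le C_r\sum_z\mathbb E^\Gamma c_z^2.\tag{16}$$

Constants with a subscript $r$ may also depend on $\gamma$. The same bound holds for $Y_z$ under $P_0$, and it holds conditionally on the record of earlier slabs.

We next bound the drift $\delta_z$. A sample of $P_w$ is a uniform even subgraph of an FK–Ising configuration with $\tanh K_e=w_e$ [19]. Below $K_c$, the probability that the center of a wired cube is connected to its boundary decays exponentially [20]. Hence $\mathbb E_0[f_z|\mathcal F_j]\le\epsilon_r=Ce^{-cr}$.

Lemma 1 gives $|\delta_z|\le\min\{1,C^{r^D}e^{-\kappa d(\hat z,\Gamma)}\}$. This is at most $3b_z^2$, where $b_z=e^{-d(\hat z,\Gamma)/\rho}$ and $\rho$ is a sufficiently large constant times $r^D$. Also $\delta_z\ge-\epsilon_r$, and $f_z=1$ under $P^\Gamma$ when $\hat z\in\Gamma$. For large $r$ we obtain

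$$|\delta_z|\le3b_z,\qquad(\delta_z)_-\le\sqrt{3\epsilon_r}\,b_z,\qquad\delta_z\ge\tfrac12\ \text{ if }\hat z\in\Gamma.\tag{17}$$

Let $N_j=\sum_yb_{(j,y)}$, and let $X_j$ be the transverse position at which $\Gamma$ first reaches height $3rj$. By (5) and (7), the number of vertices of $\Gamma$ at any one height has bounded second moment. Minkowski's inequality then gives the first bound below. The second follows from (7) with $k=2$ and the last bound in (5):

$$\mathbb E_QN_j^2\le C\rho^{2D},\qquad\mathbb E_Q|X_{j'}-X_j|^2\le Cr\,|j'-j|.\tag{18}$$

*A linear test, for any $D$.* Let $O=\sum_zY_z$. Its mean under $P_0$ is zero. Under $\tilde P_1$ its mean is at least $J(\frac12-C\sqrt{\epsilon_r}\rho^D)$, which exceeds $J/4$ for large $r$. By (16)–(18), its second moment is at most $C_rL^D$ under both laws. Cauchy–Schwarz in (3) gives

$$\Phi\ge\frac{(J/4)^2}{4C_rL^D}-Ce^{-cL}\ge c_\gamma L^{2-D}.$$

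This completes the proof of Theorem 1.

*A quadratic test, for $D\le3$.* Now $\alpha\le1$ and $B_n\to\infty$. Fix $\varepsilon>0$. We will choose $r$, then $W\ge\sqrt r$, then $n$, all independently of $L$.

Group the slabs into $\mathcal M=\lfloor J/n\rfloor$ windows of $n$ slabs. Tile the transverse directions by cubic cells of side $\ell=\lceil W\sqrt n\rceil$. For a window and a cell, let $\mathcal U$ be the set of $z=(j,y)$ with $j$ in the window and $y$ within distance $\ell$ of the cell. Then $|\mathcal U|\le C_Wn^{1+\alpha}\le C_Wn^2$. Define

$$\Theta=\sum_{z,z'\in\mathcal U}\mathcal K_{zz'}Y_zY_{z'},\qquad\mathcal K_{zz'}=\frac{\mathbf 1\{j<j',\ |y'-y|\le W\sqrt{j'-j}\}}{(j'-j)^\alpha}.$$

Each row and column of $\mathcal K$ has squared norm at most $C_WB_n$. Let $\Sigma=\sum_{j<j'}(j'-j)^{-\alpha}\ge cnB_n$, with the sum taken over one window. We say that the cell *fires* in that window if $\Theta\ge\Sigma/8$.

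Under $P_0$, two applications of (16) bound the second moment of $\Theta$ by $C_{r,W}n^2B_n$, conditionally on the earlier windows. The conditional probability of firing is therefore at most $C_{r,W}/B_n$.

Under $\tilde P_1$, consider the cell containing $X_{j_0}$, where $j_0$ is the first slab of the window. This cell is determined by $\Gamma$. Decompose

$$\Theta=\sum\mathcal K_{zz'}\delta_z\delta_{z'}+\sum\mathcal K_{zz'}(M_z+\delta_z)M_{z'}+\sum\mathcal K_{zz'}M_z\delta_{z'}.$$

Let $\mathcal N=\sum_jN_j$ over the window, and condition on $\Gamma$. By (16), (17) and Minkowski's inequality, the second sum has second moment at most $C_{r,W}(n^2+\mathcal N^2)B_n$. The third is bounded in absolute value by $\sum_{z'}3b_{z'}|\sum_z\mathcal K_{zz'}M_z|$, whose mean is at most $C_{r,W}\mathcal N\sqrt{B_n}$. After averaging over $\Gamma$, both have mean absolute value at most $C_{r,W}n\sqrt{B_n}$. This is $o(\Sigma)$ as $n\to\infty$.

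For the first sum, call a pair $j<j'$ *good* if $|X_{j'}-X_j|\le W\sqrt{j'-j}$ and both positions lie within $\ell$ of $X_{j_0}$. By (18), a pair fails to be good with probability at most $Cr/W^2$. By (17),

$$\sum\mathcal K_{zz'}\delta_z\delta_{z'}\ge\sum_{j<j'}\frac{\frac14\mathbf 1\{\text{good}\}-C\sqrt{\epsilon_r}\,N_jN_{j'}}{(j'-j)^\alpha}=\frac\Sigma4-\Xi,$$

where $\Xi\ge0$ and $\mathbb E\,\Xi\le C\Sigma\,(r/W^2+\sqrt{\epsilon_r}\rho^{2D})$. Since $\epsilon_r$ decays exponentially and $\rho$ grows polynomially, we can make $\mathbb E\,\Xi/\Sigma$ as small as we wish by choosing $r$ and then $W$. For all large $n$, Markov's inequality now shows that the cell fires with probability at least $1-\varepsilon$.

By (18), the cells selected in successive windows are a bounded mean distance apart, in units of $\ell$. So with $\tilde P_1$-probability at least $1-3\varepsilon$, the record has the following property:

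> There is a sequence of cells, one per window, whose steps have total length at most $C\mathcal M/\varepsilon$ and at least half of whose cells fire.

There are at most $L^{D-1}C_\varepsilon^{\mathcal M}$ sequences of this total length. Under $P_0$ the property therefore has probability at most

$$L^{D-1}(2C_\varepsilon)^{\mathcal M}(C_{r,W}/B_n)^{\mathcal M/2}.$$

For a sufficiently large fixed $n$, this tends to zero as $L\to\infty$. Since $\varepsilon$ was arbitrary, the total variation distance between the two laws of the record tends to 1. That distance equals $\mathbb E|C_{\mathbf s}|$, so $I_c\to0$. This proves Theorem 3.

***Perspective.***— The loop background is essential to Theorem 2. At $\beta=\infty$ the state $|\phi_0\rangle$ is a product state, and a single erased qubit on the string reveals $\mu$. For $D\ge4$, any nonzero density of loops restores a threshold. The protection is weaker than in a topological phase: the error decays only as a power of $L$, by the lower bound in Theorem 1. A positive threshold alone therefore does not diagnose the deconfined phase.

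Our bounds on $\gamma_0$ and $p_0$ are not uniform as $\beta\downarrow\beta_c$ or $\beta\to\infty$, and the recovery map is not shown to be efficient. We have also not treated decoherence at unknown locations, which for an approximate code does not follow from tolerance to erasure. We expect, but have not proved, that the learning transition for $D\ge4$ is in the class of the planted directed polymer [9].

## End Matter

***Marked trails.***— We use a randomized form of the standard Ising path expansion [17,21]. Let $\mathcal Z_\mu(w)=\sum_{\eta\in\Omega_\mu}w^\eta$. Let $w^\circ$ be $w$ with the dangling weights set to zero, and put $\mathcal Z^\circ(w)=\mathcal Z_0(w^\circ)$.

Write $\langle\cdot\rangle_w$ for the Ising model with $\tanh K_e=w_e$ in which $V_0$ and $V_L$ are contracted to single spins $\sigma_{\rm b}$ and $\sigma_{\rm t}$. Let $\sigma_e$ be the product of the spins at the ends of $e$. The high-temperature expansion gives

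$$\frac{\mathcal Z_1(w)}{\mathcal Z_0(w)}=\langle\sigma_{\rm b}\sigma_{\rm t}\rangle_w,\qquad\frac{\partial\ln\mathcal Z_0(w)}{\partial K_e}=\langle\sigma_e\rangle_w-w_e.\tag{19}$$

Given $\eta\in\Omega_\mu$, pair its edges uniformly at random at each vertex of $V$. This cuts $\eta$ into trails. The number $N$ of trails joining $V_0$ to $V_L$ has parity $\mu$. A trail standing at a vertex with $k$ unused edges of $\eta$ leaves by a specified one with probability $1/k=\int_0^1t^{k-1}dt$.

Accordingly, a marked trail has a mark $t_i\in[0,1]$ on each step $e_i$. It acts on the weights step by step. At step $i$ we collect the current weight of $e_i$, set that weight to zero, and multiply the weights of all other edges at the departure vertex by $t_i$. Let $\pi_w(\Gamma)$ be the product of the collected weights, and let $w^\Gamma$ be the final weights. Counting the powers of each $t_i$ shows that, for $\eta\supset\Gamma$,

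$$w^\eta\,\mathrm{Prob}(\text{the steps of }\Gamma\text{ are followed}\mid\eta)=\int d\mathbf t\;\pi_w(\Gamma)\,(w^\Gamma)^{\eta\setminus\Gamma}.\tag{20}$$

From now on, sums over $\Gamma$ include the integrals over marks. Define

$$q_w(\Gamma)=\pi_w(\Gamma)\frac{\mathcal Z_0(w^\Gamma)}{\mathcal Z_0(w)},\qquad q^\circ_w(\Gamma)=\pi_w(\Gamma)\frac{\mathcal Z^\circ(w^\Gamma)}{\mathcal Z^\circ(w)}.$$

These weights have three properties.

(i) Under concatenation, $q^\circ_w(\Gamma_1\Gamma_2)=q^\circ_w(\Gamma_1)\,q^\circ_{w^{\Gamma_1}}(\Gamma_2)$. This is immediate from the definition.

(ii) The sum of $q^\circ_w$ over trails from $u$ stopped at their first visit to $v$ is the Ising two-point function on the uncontracted graph. To see this, take a subgraph whose odd vertices are $u$ and $v$. A walk from $u$ along uniformly chosen unused edges reaches $v$ with probability one, and (20) applies to it. By Griffiths' inequality the sum is at most $G(v-u)$ if $w\le x$. For any admissible $w$ it is at most $G'(v-u)$, the two-point function on $\mathbb Z^D$ at $x'$.

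(iii) We have $q_w=q_w^\circ\,e^{\Psi(w^\Gamma)-\Psi(w)}\le q_w^\circ$, where $\Psi=\ln(\mathcal Z_0/\mathcal Z^\circ)$. Indeed, by (19) and Griffiths' inequality, $\partial\Psi/\partial K_e$ lies in $[0,1]$ for a dangling edge. For any other edge it equals $\langle\sigma_e\rangle_w-\langle\sigma_e\rangle_{w^\circ}\ge0$.

Below, unrestricted sums run over trails from $V_0$ to $V_L$. Since $N\ge1$ on $\Omega_1$, Eq. (20) with (ii) and (iii) gives, for all admissible $w$,

$$\frac{\mathcal Z_1(w)}{\mathcal Z_0(w)}\le\sum_\Gamma q_w(\Gamma)\le R\equiv\sum_{u\in V_0,\,v\in V_L}G'(v-u)\le Ce^{-cL}.\tag{21}$$

***Proof of Lemma 2(a).***— Put $S=\sum_\Gamma q_x(\Gamma)$ and $Q=q_x/S$. By (20),

$$\tilde P_1(\eta)=P_1(\eta)\,\frac{\mathbb E[N|\eta]}{\mathbb E_1N}\ge\frac{P_1(\eta)}{\mathbb E_1N}.$$

Applying (20) in the even sector and then (21) twice gives

$$\mathbb E_wN=\sum_\Gamma\pi_w(\Gamma)\frac{\mathcal Z_1(w^\Gamma)}{\mathcal Z_0(w)}\le R^2.$$

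Given one trail, the pairings of the remaining edges are still uniform. Hence

$$\mathbb E_1[N-1]\le\mathbb E_1[N(N-1)]=\mathbb E_1N\cdot\mathbb E_Q\,\mathbb E_{x^\Gamma}N\le R^2\,\mathbb E_1N.$$

The total variation distance is at most $1-1/\mathbb E_1N\le R^2$. ∎

***Proof of Lemma 1.***— By Griffiths' inequalities and (21),

$$0\le\langle\sigma_e\sigma_{\rm b}\sigma_{\rm t}\rangle_w\le\frac{\langle\sigma_{\rm b}\sigma_{\rm t}\rangle_{x'}}{\langle\sigma_e\rangle_{x'}}\le\frac R{x'}.$$

Conditioning on $\sigma_{\rm b}=\sigma_{\rm t}=1$ therefore changes $\langle\sigma_e\rangle_w$ by at most $CR$. The conditioned model is a ferromagnet on $V$ in a nonnegative field. In it, the GHS inequality [22] and Griffiths' inequality give $\mathrm{Cov}(\sigma_u,\sigma_v)\le G'(u-v)$. The functions $\sigma_u+\sigma_v\pm\sigma_u\sigma_v$ are increasing, so the FKG inequality gives, as in Ref. [23],

$$|\mathrm{Cov}(\sigma_e,\sigma_f)|\le\sum_{u\in e,\,v\in f}G'(u-v).$$

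Now interpolate the couplings on $\Delta$ from $w$ to $w'$. All distances are at most $DL$, so the error $CR$ can be absorbed by decreasing $\kappa$. We obtain

$$|\langle\sigma_e\rangle_w-\langle\sigma_e\rangle_{w'}|\le Ce^{-\kappa d(e,\Delta)}.\tag{22}$$

By (19), $P_w(e\in\eta)=w_e(\langle\sigma_e\rangle_w-w_e)/(1-w_e^2)$, so single-edge marginals obey the same bound. Conditioning an edge to be vacant sets its weight to zero, which preserves admissibility. By the chain rule, the probability that a given subset of $A$ is vacant differs between $P_w$ and $P_{w'}$ by at most $C|A|e^{-\kappa d(A,\Delta)}$.

By inclusion–exclusion, $f$ is a linear combination of such vacancy indicators, with coefficients of total size at most $3^{|A|}$. This proves the first bound in (6). For the second, expand $f'$ in the same way and apply the first bound with $w'$ obtained by zeroing a subset of $A'$. ∎

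***Proof of Lemma 2(b).***— Cut a trail at its first visits to $u^1,\dots,u^k$, in the order in which they occur. Using (i) and (ii), sum over the pieces from last to first. Sum the two endpoints over $V_0$ and $V_L$ with (5). The factors $e^{-my_1}$ telescope, leaving

$$\sum_{\Gamma\ni u^1,\dots,u^k}q_x^\circ(\Gamma)\le Ce^{-mL}\sum_{\tau\in S_k}\prod_{i<k}g\big(u^{\tau(i+1)}-u^{\tau(i)}\big).\tag{23}$$

By (iii), it now suffices to prove $S\ge cL^{D-1}e^{-mL}$.

We first prove this for $S^\circ=\sum_\Gamma q_x^\circ(\Gamma)$. Let $G_U$ be the two-point function on $U\subset\mathbb Z^D$ with free boundary conditions. By (ii),

$$S^\circ=x^2\sum_{u'\in V_1,\,v'\in V_{L-1}}G_V(u',v').$$

The Simon–Lieb inequality [24] states that, for $u\in U\subset U'$ and $v\in U'\setminus U$,

$$G_{U'}(u,v)\le K\sum_{y\in U,\ z\in U'\setminus U,\ |y-z|=1}G_U(u,y)\,G_{U'}(z,v).\tag{24}$$

Consider the pairs $u\in V_0$, $v\in V_L$ with $u_\perp\in[L/3,2L/3]^{D-1}$ and $|v_\perp-u_\perp|\le\sqrt L$. By the asymptotics of $G$ and (4), the sum of $G(v-u)$ over these pairs is at least $cL^{D-1}e^{-mL}$.

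Apply (24) with $U'=\mathbb Z^D$ and the half-cylinder $U=\{y:y_1<L,\ y_\perp\in\{1,\dots,L\}^{D-1}\}$. Exits through the side of $U$ have $|y_\perp-u_\perp|\ge L/4$, so by (4) they contribute at most $Ce^{-(m+c)L}$. An exit through the top, at $v'\in V_{L-1}$, carries a factor $G_U(v',u)$. We bound this factor by (24) once more, now for the sets $V\subset U$. Summing over $u$ and $v$, and using $\sum_yG(y)<\infty$, gives $S^\circ\ge cL^{D-1}e^{-mL}$.

Finally we compare $S$ with $S^\circ$. By (iii) and (22),

$$\Psi(x)-\Psi(x^\Gamma)\le C\sum_{u\in\Gamma}e^{-\kappa\min(u_1,\,L-u_1)}.$$

Under the law $q_x^\circ/S^\circ$, each vertex is visited with probability at most $CL^{1-D}$, by (23). The right side therefore has bounded mean. Jensen's inequality gives $S\ge cS^\circ$, which proves (7). ∎
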